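# Near-Optimal Lower Bounds for Sequential Quantum Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum estimator of Cornelissen, Hamoudi and Jerbi finds the means of $r$ random vectors in the unit ball of $\mathbb R^d$, each with Euclidean error $\varepsilon$, using about $\sqrt{rd}/\varepsilon$ calls to the unitary that prepares their common distribution. It needs all the vectors at the outset, whereas an iterative computation produces them one at a time. We determine the cost of this difference.

If each vector is revealed only after the previous answer, and each answer must be correct with probability $2/3$, the optimal number of calls on a sample space of size $N\ge3$ is
$$\Theta\big(\min\{r\sqrt d/\varepsilon,\ \sqrt N/\varepsilon,\ 1/\varepsilon^2\}\big)$$
for all $\varepsilon$ below an absolute constant.

We then show that knowing the whole computation in advance does not remove the obstacle. On a suitable sample space, there is a public rule for choosing each vector from the earlier answers that takes $\Omega(\min\{r\sqrt d/\varepsilon,1/\varepsilon^2\})$ calls to follow when $d\ge\log r$. For smaller $d$ the bound loses a factor $O(\sqrt{\log r})$. Consequently, when $63\log(2r)\le d\le1/(r\varepsilon)^2$, estimating every gradient from scratch is optimal, up to a factor $O(\log 2r)$, for running $r$ steps of $\varepsilon$-inexact gradient descent on a known nonconvex Lipschitz loss.

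## 1 Introduction

A Monte Carlo estimate is often one step of a longer computation. In gradient descent on a population loss, for instance, the data distribution stays fixed while the random variable to be averaged changes at every step. The relevant cost is the total number of accesses to the distribution over the whole run.

Classically, much of this cost can be shared. One set of $O(1/\varepsilon^2)$ samples estimates the mean of any bounded random vector chosen independently of it, with error $\varepsilon$ and constant probability. The time at which the vector is announced plays no role.

Quantum estimators share their work in a different way. Cornelissen, Hamoudi and Jerbi [CHJ22] showed that a random vector in the unit ball of $\mathbb R^d$ can be averaged with $\widetilde O(\min\{\sqrt d/\varepsilon,1/\varepsilon^2\})$ *quantum experiments*, that is, calls to a unitary preparing the distribution. Stacking $r$ vectors into one therefore raises the cost by only about $\sqrt r$. In particular, the usual direct sum principle fails in this model. However, every coordinate enters the circuit from the beginning, and the training procedures that motivate [CHJ22] do not supply their random variables in this form.

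We ask whether any of the factor-$\sqrt r$ saving survives when the variables come in sequence. An estimator could keep a quantum memory between rounds, or devote part of each experiment to variables it expects to meet later. We prove that, in the worst case on large sample spaces, these strategies gain at most logarithmic factors until the budget is large enough for classical sampling.

### 1.1 Contributions

We count only quantum experiments and give the estimator a full description of each random variable. Our lower bounds therefore apply to both the binary and the phase oracle models of [CHJ22]. Throughout, the variables take values in the Euclidean unit ball, and $\varepsilon$ is below an absolute constant.

In Section 3 the sequence of variables is fixed but hidden, and is disclosed one round at a time. Each answer must be correct with probability $2/3$.

**Theorems 3.2 and 3.5** (Informal). *Estimating $r$ successive $d$-dimensional means on a sample space of size $N\ge3$ takes*
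$$\Theta\left(\min\left\{\frac{r\sqrt d}{\varepsilon},\ \frac{\sqrt N}{\varepsilon},\ \frac1{\varepsilon^2}\right\}\right)$$
*quantum experiments.*

The three terms correspond to starting afresh in each round, estimating the probability vector once, and storing classical samples. No combination beats the best of them by more than a constant factor. With a budget of $n$ experiments, the threshold for a quantum advantage moves from $n\approx d$ in [CHJ22] to $n\approx\min\{r^2d,N\}$.

Reflecting about the state that encodes the distribution can be much cheaper than preparing it. We show that reflections cannot replace the samples in the third strategy.

**Theorem 3.6** (Informal). *On a large enough sample space, an estimator needs either $\Omega(1/\varepsilon^2)$ quantum experiments, or $\Omega(r\sqrt d/\varepsilon)$ experiments and reflections in total.*

These two bounds rely on hiding the future. Someone who runs a training loop knows its code, and can look ahead or explore several continuations in superposition. Our main result, proved in Section 4, covers such estimators.

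**Theorem 4.5** (Informal). *There is a known rule, choosing each of $r$ variables from the preceding answers, such that producing a valid sequence of answers with probability $2/3$ takes*
$$\Omega\left(\min\left\{\frac{rd}{\varepsilon\sqrt{d+\log r}},\ \frac1{\varepsilon^2}\right\}\right)$$
*quantum experiments. The sample points have $\mathrm{poly}(r,d)$ bits.*

This is optimal up to logarithmic factors in $r$ whenever $r\sqrt d\le1/\varepsilon$. Section 5 transfers the bound to gradient descent.

### 1.2 Proof overview

**Hidden sequences.** We let the distribution depend on a random parameter $\theta$ and track the squared derivatives of the estimator's state with respect to $\theta$. We call their sum the *energy*. Accurate answers require high energy in the directions that determine the current mean.

We implement the experiment as a reflection. An integration by parts then splits the growth of the energy into two terms (Lemma 3.3). One is linear in the number of experiments and benefits every direction, as classical samples do. The other is quadratic but must be divided among the directions. Before a variable is revealed, the estimator cannot favor the directions relevant to it.

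**Known rules.** We arrange blocks of parameters in layers, and let the fine digits of each block point to a block of the next layer. We follow the state in the Fourier basis of the parameters. A complex-analytic estimate shows that $n$ experiments essentially create only frequencies of length $O(n+\sqrt{ns})$ on any $s$ parameters (Lemma 4.1).

This has two consequences. Raising the frequency of one block to order $\sqrt d/\varepsilon$ takes order $\sqrt d/\varepsilon$ experiments. Moreover, at most $r^2$ blocks of a layer can have such a frequency at once. We encode the pointer so that an approximate mean determines it, while it is exactly uniform in every low-frequency state. Work done ahead of time is then almost certainly spent on the wrong blocks.

### 1.3 Related work

Kothari and O'Donnell [KO23] gave the optimal univariate estimator, and Tang [Tan25] used their method to remove most logarithmic factors from [CHJ22]. Square-root savings are also known for probability vectors [vApe21] and for noncommuting observables [HWM+22]. These works receive all their variables at once. A reduction from that setting cannot give a bound above $\sqrt{rd}/\varepsilon$ for our problems, and we know of no earlier bound with the factor $r\sqrt d$.

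Multivariate estimators are called repeatedly in quantum stochastic optimization [SZ23, LLA+26], where the goal is to find an approximate minimizer or stationary point by any method. Garg et al. [GKNS21] rule out a speedup over gradient descent when a high-dimensional objective is hidden in the oracle. In our setting the loss is public and only the data distribution is unknown.

Online questions have been studied extensively when the resource is samples or copies of a state; see [LT24, COPW26]. Copies and reflections are counted separately in [AKKT20, ABC+20] for other problems.

Several of our tools have earlier sources. Lemma 3.4 is a variant of the van Trees inequality [GL95]. Bessen [Bes05] used frequency analysis to bound the cost of phase estimation. Viewing a random oracle in its Fourier basis follows Zhandry [Zha19], and our induction over layers follows the pattern of lower bounds for hash chains with parallel queries [CFHL21]. The difficulty here is that every experiment acts on all blocks simultaneously. The encoding of pointers uses the pair of codes underlying the Calderbank–Shor construction [CS96].

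## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. Logarithms are in base two, and implicit constants are absolute. A *bounded variable* is a map $X:\Omega\to\mathbb R^d$ on a finite set with $\|X(\omega)\|\le1$ for all $\omega$.

The hard variables in Theorems 3.5, 3.6 and 4.5 have entries in $\{0,\pm d^{-1/2}\}$. After rescaling, these lower bounds also hold for variables in $[-1,1]^d$ with error measured in $\ell_\infty$-norm.

### 2.2 Input models

**Definition 2.1** (Quantum experiment, [CHJ22]). Let $\mathbb P$ be a distribution on $\Omega$, where $0\in\Omega$. Let $U_{\mathbb P}$ be a unitary sending $|0\rangle$ to $|\mathbb P\rangle=\sum_\omega\sqrt{\mathbb P(\omega)}|\omega\rangle$. A *quantum experiment* is one use of $U_{\mathbb P}$ or its inverse, possibly controlled.

An estimator knows $\Omega$ and must work for every $\mathbb P$ and every such unitary. Its cost is the worst-case number of experiments. Operations independent of $U_{\mathbb P}$ are free.

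**Definition 2.2** (Online estimator). Let $X_1,\dots,X_r$ be a fixed sequence of bounded variables in dimension $d$. In round $t$, an *online estimator* receives the table of $X_t$ and outputs $\widetilde\mu_t$. It may keep a quantum memory between rounds, and may use measurements to decide when to end a round. It has *error $\varepsilon$* if, for every sequence and every $t$,
$$\Pr\big[\|\widetilde\mu_t-\mathbb E[X_t]\|\le\varepsilon\big]\ge2/3.$$

**Definition 2.3** (Rule and trajectory). A *rule* of length $r$ assigns a $d$-dimensional bounded variable $X_{a_1,\dots,a_{t-1}}$ to each list $a_1,\dots,a_{t-1}\in\mathbb R^d$ with $t\le r$. An *$\varepsilon$-trajectory* is a list $a_1,\dots,a_r$ such that $\|a_t-\mathbb E[X_{a_1,\dots,a_{t-1}}]\|\le\varepsilon$ for all $t$.

An algorithm for a rule knows the entire rule and produces its output only at the end.

In the lower bounds we purify randomness and defer measurements. A computation with at most $n$ experiments then becomes a unitary circuit with $n$ controlled experiments.

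### 2.3 Algorithmic and analytic tools

**Proposition 2.4** (Univariate estimator, [KO23, Theorem 1.1]). *Let $Y$ be a real random variable with standard deviation $s$. For $m\ge1$ and $\delta\le1/3$, one can estimate $\mathbb E[Y]$ within $s/m$ with probability at least $1-\delta$, using $O(m\log(1/\delta))$ quantum experiments.*

**Fact 2.5.** *If $F$ is a trigonometric polynomial of degree at most $D$ and $y\in\mathbb R$, then $\int_0^{2\pi}|F(u+iy)|\,du\le e^{D|y|}\int_0^{2\pi}|F(u)|\,du$.*

For $y>0$, this holds because $e^{iDu}F(u)$ is a polynomial in $e^{iu}$, and the mean modulus of a polynomial on a circle increases with the radius. The case $y<0$ is symmetric.

## 3 Mean estimation with a hidden sequence

### 3.1 Optimal online estimator

We first record a version of the estimator of [CHJ22] without logarithmic factors. It combines known ingredients: Jordan's algorithm [Jor05], a Gaussian window, and Proposition 2.4 (compare [Tan25]).

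**Lemma 3.1** (Gaussian estimator). *Let $Y$ be a bounded variable in any dimension $D$, with mean $\mu$, and let $\sigma\in(0,1]$. With $O(1/\sigma)$ experiments, one can sample a distribution within total variation distance $1/10$ of $\mathcal N(\mu,\sigma^2I)$.*

*Proof.* Let $g(u)\propto e^{-\sigma^2\|u\|^2}$ be a unit vector in $L^2(\mathbb R^D)$. Measuring $g(u)e^{i\langle u,\mu\rangle}$ in the Fourier basis gives exactly $\mathcal N(\mu,\sigma^2I)$. It suffices to prepare this state with error $1/10$.

Set $\eta=1/60$. When $u$ has density $g^2$, the average of $\mathbb E[\langle u,Y\rangle^2]$ is at most $1/(4\sigma^2)$. By Markov's inequality, there is a bounded set of measure at least $1-\eta^2$ on which this second moment is at most $(\sigma\eta)^{-2}$. Divide the set into finitely many cells of diameter at most $\eta$, and choose a point $u_c$ in each cell $c$. The restrictions of $g$ to these cells and to their complement span a finite-dimensional register, in which we prepare $g$.

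Controlled on $c$, run Proposition 2.4 coherently on $\langle u_c,Y\rangle$, with error $\eta$ and failure probability $\eta^2$. Apply the estimate as a phase and uncompute. This costs $O(1/\sigma)$ experiments and produces the phase $e^{i\langle u_c,\mu\rangle}$ with error at most $3\eta$ in norm. Replacing $u_c$ by $u$ adds error at most $\eta$, and the complement of the cells adds at most $2\eta$. ∎

**Theorem 3.2** (Online estimator). *For $|\Omega|=N$ and $\varepsilon\le1$, there is an online estimator with error $\varepsilon$ and cost $O(\min\{r\sqrt d/\varepsilon,\sqrt N/\varepsilon,1/\varepsilon^2\})$.*

*Proof.* Use the cheapest of the following methods.

1. Apply Lemma 3.1 to each $X_t$ with $\sigma=\varepsilon/\sqrt{5d}$.
2. Apply Lemma 3.1 once to $Y(\omega)=e_\omega\in\mathbb R^\Omega$ with $\sigma=\varepsilon/\sqrt{5N}$, obtaining $\widetilde p$. Answer $\sum_\omega\widetilde p_\omega X_t(\omega)$ in round $t$.
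3. Draw $\lceil5/\varepsilon^2\rceil$ samples once and answer with empirical means.

If the Gaussian outputs were exact, each answer would have mean squared error at most $\varepsilon^2/5$. Each answer therefore fails with probability at most $1/5+1/10<1/3$. ∎

### 3.2 Lower bounds

We draw a parameter $\theta\in\Theta=[-\pi/3,\pi/3]^J$ with density $w^2$, where
$$w(\theta)=\prod_{a=1}^J\sqrt{3/\pi}\,\cos(3\theta_a/2).$$
If $\psi(\theta)$ is the state of the estimator, put $\Psi=w\psi$. This function has unit $L^2$-norm and vanishes on the boundary of $\Theta$. It is smooth for all the oracles below.

Given $x_1,\dots,x_d\in\mathbb R^J$, let $D_j$ be the derivative along $x_j$, and define
$$M=\sum_jx_jx_j^\top,\qquad L=-\sum_jD_j^2,\qquad \mathcal E_M(\Psi)=\sum_j\int_\Theta\|D_j\Psi\|^2 .$$
We use the same definitions for any number of directions. The *energy* $\mathcal E_M$ is linear in $M$ and is unchanged by unitaries independent of $\theta$. Before the first experiment it equals $\frac94\operatorname{Tr}M$.

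**Lemma 3.3** (Growth of the energy). *Suppose a circuit depends on $\theta$ only through $m$ controlled reflections $I-2\chi_i\chi_i^\top$, where each $\chi_i(\theta)$ is a smooth real unit vector. Suppose that, for all $\theta$, the partial derivatives $\partial_1\chi_i,\dots,\partial_J\chi_i$ are orthogonal with squared norms at most $\gamma$, and $\|(I-\chi_i\chi_i^\top)L\chi_i\|\le\beta_i$. Then*
$$\mathcal E_M(\Psi_{\rm out})\le2\,\mathcal E_M(\Psi_{\rm in})+8\sum_i\beta_i+32\gamma\|M\|m^2 .$$

*Proof.* Put $\lambda=\gamma\|M\|$. Consider one reflection $I-2\Pi$, where $\Pi=\chi\chi^\top\otimes C$ and $C$ is the control projector. Let $\mathcal E$ and $\mathcal E'$ be the energies before and after it. The reflection changes the sign of $\Pi\Psi$, so integration by parts gives
$$\mathcal E'-\mathcal E=-4\operatorname{Re}\int_\Theta\big\langle(I-\Pi)\Psi,\ L(\Pi\Psi)\big\rangle. \tag{1}$$
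Write $\Pi\Psi=\chi\otimes v$ with $v=(\chi^\top\otimes C)\Psi$. Then
$$L(\chi\otimes v)=(L\chi)\otimes v-2\sum_jD_j\chi\otimes D_jv+\chi\otimes Lv .$$
The projector $I-\Pi$ annihilates the last term. It reduces the first term to a function of $L^2$-norm at most $\beta$, where $\beta$ is the bound $\beta_i$ for this reflection.

For the middle term, orthogonality of the partial derivatives shows that the map $(v_j)_j\mapsto\sum_jD_j\chi\otimes v_j$ has norm at most $\sqrt\lambda$. The same bound holds for its adjoint. Since $D_jv=(\chi^\top\otimes C)D_j\Psi+(D_j\chi^\top\otimes C)\Psi$, we get
$$\Big(\sum_j\int_\Theta\|D_jv\|^2\Big)^{1/2}\le\sqrt{\mathcal E}+\sqrt\lambda .$$
Equation (1) now yields
$$\mathcal E'\le\mathcal E+4\beta+8\sqrt\lambda(\sqrt{\mathcal E}+\sqrt\lambda)\le(\sqrt{\mathcal E}+4\sqrt\lambda)^2+4\beta .$$
By induction, $\sqrt{\mathcal E_M(\Psi_{\rm out})}\le\big(\mathcal E_M(\Psi_{\rm in})+4\sum_i\beta_i\big)^{1/2}+4m\sqrt\lambda$. Squaring proves the lemma. ∎

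**Lemma 3.4** (Accuracy requires energy). *Let $\mu:\Theta\to\mathbb R^d$ be smooth, with $D_j\mu_j\ge1/(2\sqrt d)$ for all $j$. Suppose a fixed measurement of $\psi(\theta)$ returns $\widetilde\mu$ with $\|\widetilde\mu-\mu(\theta)\|\le\varepsilon$ with probability $p$, averaged over $\theta$. Then $p\le11\,\varepsilon\sqrt{\mathcal E_M(\Psi)/d}$.*

*Proof.* Let $F$ clip a real number to $[-s,s]$, where $s=2\varepsilon/\sqrt d$. Let $A_j(\theta)$ be the observable $F(\mu_j(\theta)-\widetilde\mu_j)$. The function $\langle\Psi,A_j\Psi\rangle$ is Lipschitz and vanishes on the boundary. Hence
$$\sum_j\int_\Theta\langle\Psi,(D_jA_j)\Psi\rangle=-2\operatorname{Re}\sum_j\int_\Theta\langle D_j\Psi,A_j\Psi\rangle\le2s\sqrt{d\,\mathcal E_M(\Psi)} .$$
We have $F'\ge0$. On a successful outcome, $F'(\mu_j-\widetilde\mu_j)=1$ for at least $3d/4$ indices $j$. The left-hand side is therefore at least $3p\sqrt d/8$, which gives the claim. ∎

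Both of our hard instances use the qubit state
$$q(\vartheta)=\cos(\tfrac\pi4-\tfrac\vartheta2)\,|{+1}\rangle+\sin(\tfrac\pi4-\tfrac\vartheta2)\,|{-1}\rangle .$$
For $|\vartheta|\le\pi/3$ it has positive amplitudes and encodes a sign with mean $\sin\vartheta$. It satisfies $q'\perp q$, $\|q'\|=1/2$ and $q''=-q/4$.

In all our instances, including those of Section 4, we set $\mathbb P(0)=0$ and choose
$$U_{\mathbb P}=I-2\chi\chi^\top,\qquad\chi=\big(|0\rangle-|\mathbb P\rangle\big)/\sqrt2 . \tag{2}$$
This unitary sends $|0\rangle$ to $|\mathbb P\rangle$ and is its own inverse.

**Theorem 3.5** (Online lower bound). *There is $\varepsilon_0>0$ such that, for all $r,d\ge1$, $N\ge3$ and $\varepsilon\le\varepsilon_0$, every online estimator with error $\varepsilon$ on a sample space of size $N$ has cost $\Omega(\min\{r\sqrt d/\varepsilon,\sqrt N/\varepsilon,1/\varepsilon^2\})$.*

*Proof.* Let $n\ge1$ bound the cost. Let $J$ be the largest power of two not exceeding $\min\{n,(N-1)/2\}$. On the subset $[J]\times\{\pm1\}$ of $\Omega\setminus\{0\}$, take
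$$|\mathbb P\rangle=J^{-1/2}\sum_a|a\rangle\otimes q(\theta_a).$$
The vector $\chi$ of (2) satisfies the hypothesis of Lemma 3.3 with $\gamma=1/(8J)$. Its mixed second derivatives vanish. Thus, when all diagonal entries of $M$ equal $D$, we may take $\beta_i=D/4$.

*The variables.* Independently in each round, draw uniform signs $\xi\in\{\pm1\}^J$. Let $x_1,\dots,x_d$ be the first $d$ columns of $\operatorname{diag}(\xi)H$, where $H$ is a $J\times J$ Hadamard matrix with entries $\pm1$. Repeat the columns cyclically if $d>J$. Define $X(a,s)_j=s\,x_{j,a}/\sqrt d$, and set $X=0$ elsewhere. Its mean satisfies
$$D_j\mu_j=\frac1{J\sqrt d}\sum_a\cos\theta_a\ge\frac1{2\sqrt d}.$$
The matrix $M$ has diagonal entries $d$, norm at most $J+d$, and average $\mathbb E_\xi M=dI$.

*A short round.* Some round $t$ uses at most $n/r$ experiments on average. Stop that round, with an arbitrary answer, if it attempts more than $m=\min\{n,\lfloor6n/r\rfloor\}$ experiments. By Markov's inequality, its answer is still correct with average probability at least $1/2$.

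*The energy.* Fix the signs of the earlier rounds. By Lemma 3.3, the state at the start of round $t$ satisfies
$$\mathcal E_I\le\tfrac92J+2n+4n^2/J .$$
This state does not depend on the signs $\xi$ of round $t$, so $\mathbb E_\xi\mathcal E_M=d\,\mathcal E_I$. Now apply Lemma 3.3 to round $t$ for each $\xi$. At the end of the round,
$$\frac{\mathbb E_\xi\mathcal E_M}{d}\le9J+6n+\frac{12n^2}J+\frac{4m^2}d=O\Big(n+\frac{n^2}N+\frac{n^2}{r^2d}\Big),$$
where we used $\min\{n/2,N/6\}\le J\le n$.

By Lemma 3.4 and Jensen's inequality, the last expression must be $\Omega(1/\varepsilon^2)$. One of its three terms is then $\Omega(1/\varepsilon^2)$, which is the claim. For small $\varepsilon_0$ this excludes $n=1$, and hence also cost zero. ∎

We next allow controlled uses of the reflection $I-2|\mathbb P\rangle\langle\mathbb P|$ as a separate resource.

**Theorem 3.6** (Experiments and reflections). *There is $\varepsilon_0>0$ such that, for all $r,d\ge1$ and $\varepsilon\le\varepsilon_0$, the following holds on some sample space. If an online estimator with error $\varepsilon$ uses at most $k$ experiments, and at most $n$ experiments and reflections in total, then $k=\Omega(1/\varepsilon^2)$ or $n=\Omega(r\sqrt d/\varepsilon)$.*

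*Proof.* We may assume $n\le r\sqrt d/\varepsilon$. Set $J=d\lceil16r^2/\varepsilon^2\rceil\ge16n^2$. Take $\Omega=\{0\}\cup\{\pm1\}^J$ and $|\mathbb P\rangle=\bigotimes_aq(\theta_a)$. Split the coordinates into blocks of size $d$. Each round asks for an independent uniformly random block, scaled by $d^{-1/2}$.

Let $x_1,\dots,x_d$ be the coordinate vectors of that block. The hypothesis of Lemma 3.4 holds, and $M$ is a diagonal projector with average $(d/J)I$.

For every diagonal $M$ we have $L|\mathbb P\rangle=\frac14(\operatorname{Tr}M)|\mathbb P\rangle$. Lemma 3.3 therefore applies with $\gamma=1/4$, with $\beta_i=0$ for a reflection, and with $\beta_i=\frac14\operatorname{Tr}M$ for an experiment.

Choose and truncate a round as in the previous proof, this time counting calls of both kinds. At its start, $\mathcal E_I\le\frac92J+2Jk+8n^2\le J(5+2k)$. At its end, the average of $\mathcal E_M/d$ is at most $10+6k+8(6n/r)^2/d$. Lemma 3.4 forces this quantity to be $\Omega(1/\varepsilon^2)$. ∎

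## 4 Mean estimation with a known rule

Any rule can be followed with $O(r\sqrt d\,\log(2r)/\varepsilon)$ experiments. In each round, repeat the first method of Theorem 3.2 with error $\varepsilon/3$ a total of $O(\log 2r)$ times, and return an output within $2\varepsilon/3$ of a majority of the outputs. This section proves a nearly matching lower bound for $r\sqrt d\le1/\varepsilon$.

### 4.1 Frequencies of a quantum circuit

A *digit* is an element $z$ of $\{(\pm1,0),(0,\pm1)\}$. For an angle $\vartheta$, define
$$\phi(\vartheta)=\frac1{\sqrt6}\sum_z\big(1+z_1\cos\vartheta+z_2\sin\vartheta\big)|z\rangle .$$
This is a unit vector with nonnegative entries, and the digit it encodes has mean $\frac23(\cos\vartheta,\sin\vartheta)$.

We use product states $|\mathbb P\rangle=\bigotimes_a\phi(\theta_a)$ with the unitary (2). Every circuit is then an operator-valued trigonometric polynomial in $\theta$.

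**Lemma 4.1** (Frequency bound). *Let $V$ be a circuit with at most $n$ experiments, where $n\ge1$. Regard it as a function of $s$ of the angles, with the others fixed. Then $V$ is uniformly within $e^{-3s}$, in operator norm, of a trigonometric polynomial whose frequencies $k\in\mathbb Z^s$ satisfy $\|k\|\le20\sqrt{n(n+s)}$.*

*Proof.* For real $\vartheta$ and $y$, we have $\|\phi(\vartheta+iy)\|^2=\frac23+\frac13\cosh2y\le e^{y^2}$. Hence the analytic continuation of a controlled experiment to $\theta+iy$, with $y\in\mathbb R^s$, has norm at most $1+2\|\chi\|^2\le3e^{\|y\|^2}$. It follows that
$$\|V(\theta+iy)\|\le3^ne^{n\|y\|^2}. \tag{3}$$

Let $\ell=\lceil\sqrt n\rceil$. Let $F$ be the Fejér kernel with Fourier coefficients $\max\{0,1-|k|/\ell\}$. It is nonnegative, has mean one, and has degree $\ell-1\le\sqrt n$. For $c\in\ell\mathbb Z^s$, put
$$V_c(\theta)=\int_{[0,2\pi]^s}V(\theta-u)\,e^{i\langle c,u\rangle}\prod_jF(u_j)\,\frac{du}{(2\pi)^s}.$$
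The translated coefficient sequences form a partition of unity, so $V=\sum_cV_c$. The frequencies of $V_c$ lie within distance $\sqrt{ns}$ of $c$.

The integrand is a trigonometric polynomial in $u$, so we may replace $u$ by $u+ic/(2n)$. By (3) and Fact 2.5,
$$\|V_c(\theta)\|\le3^n\exp\Big(-\frac{\|c\|^2}{4n}+\frac{\|c\|\sqrt s}{2\sqrt n}\Big)\le3^ne^{s/2}e^{-\|c\|^2/(8n)} .$$
Keep the terms with $\|c\|\le10\sqrt{n(n+s)}$. Their frequencies satisfy the stated bound. The remaining terms have total norm at most
$$3^ne^{s/2}e^{-6(n+s)}\sum_{c\in\ell\mathbb Z^s}e^{-\|c\|^2/(16n)}\le3^ne^{s/2}e^{-6(n+s)}\,9^s\le e^{-3s},$$
because $\sum_{j\in\mathbb Z}e^{-j^2/16}\le1+4\sqrt\pi<9$. ∎

### 4.2 Encoding a pointer in a mean

Fix an integer $h\ge1$, a block size $b\ge20\log(2h)$ and an even integer $Q\ge2$. Set
$$\kappa=\lceil4\log(2h)\rceil\le b/4,\qquad K=2^\kappa,\qquad R=Q\sqrt b/80 .$$

**Lemma 4.2** (Pair of codes). *There are matrices $A\in\mathbb F_2^{\lfloor b/2\rfloor\times b}$ and $B\in\mathbb F_2^{\kappa\times b}$ such that the following vectors all have Hamming weight at least $b/64$: the nonzero vectors of $\ker A$, and the vectors $A^\top x+B^\top y$ with $y\ne0$.*

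*Proof.* At most $2^{b/8}$ vectors have weight below $b/64$. For uniformly random $A$ and $B$, the two requirements fail with probabilities at most $2^{b/8-\lfloor b/2\rfloor}$ and $2^{3b/4}\,2^{b/8-b}$. Their sum is less than one since $b\ge20$. ∎

Consider the finite group of angle vectors
$$\Lambda=\{2\pi v/Q:\ v\in\mathbb Z_Q^b,\ Av=0\bmod2\}.$$
The *pointer* of $\theta=2\pi v/Q$ is $\operatorname{ptr}(\theta)=Bv\bmod2$. A block of $b$ digits with angles $\theta$, scaled by $b^{-1/2}$, is a bounded variable in $\mathbb R^{2b}$. Its mean is
$$\mu(\theta)=\frac2{3\sqrt b}\,(\cos\theta_j,\sin\theta_j)_{j\le b}.$$

Each character of $\Lambda$ can be written as $\theta\mapsto e^{i\langle k,\theta\rangle}$ with $k\in\mathbb Z^b$. Its *length* is the least norm of such a vector $k$. Length is subadditive under products and invariant under conjugation.

**Lemma 4.3** (Decoding and hiding).

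1. *If $\theta,\theta'\in\Lambda$ have different pointers, then $\|\mu(\theta)-\mu(\theta')\|\ge1/(3Q)$.*
2. *Let $f$ be a nonzero function from $\Lambda$ to a Hilbert space, involving only characters of length at most $2R$. If $\theta$ is drawn with probability proportional to $\|f(\theta)\|^2$, then $\operatorname{ptr}(\theta)$ is uniform on $\mathbb F_2^\kappa$.*

*Proof.* For the first part, the two parity vectors are distinct elements of $\ker A$, so they differ in at least $b/64$ positions. At each such position, the corresponding points of the unit circle are at distance at least $2\sin(\pi/Q)\ge4/Q$. The means are thus at distance at least $\frac23\cdot\frac18\cdot\frac4Q$.

For the second part, fix $y\ne0$ and suppose that $k$ represents the character $(-1)^{y\cdot\operatorname{ptr}(\theta)}$. Evaluating at $v=2e_j$ shows that $k=(Q/2)k'$ for an integer vector $k'$. Evaluating at all other $v$ shows that $k'\bmod2$ belongs to $B^\top y+(\ker A)^\perp$. By Lemma 4.2,
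$$\|k\|\ge(Q/2)\sqrt{b/64}>4R .$$
On the other hand, $\|f\|^2$ involves only characters of length at most $4R$. It is therefore orthogonal to $(-1)^{y\cdot\operatorname{ptr}}$ for every $y\ne0$, which means that the pointer is uniform. ∎

### 4.3 Lower bound

**Problem** (Chain of means). There is one block of digits for each pair $(t,\nu)\in[h]\times\mathbb F_2^\kappa$, with unknown angles $\theta_{t,\nu}\in\Lambda$. We call $t$ the *layer* of the block. Define
$$\nu_1=0,\qquad\nu_{t+1}=\operatorname{ptr}(\theta_{t,\nu_t}).$$
Given quantum experiments for the product distribution of all digits, output $\nu_{h+1}$.

**Proposition 4.4.** *Solving the chain of means problem with probability $2/3$ requires more than*
$$\min\Big\{\frac{hR}{100},\ \frac{R^2}{1600\,b}\Big\}=\Omega\big(\min\{h\sqrt b\,Q,\ Q^2\}\big)$$
*quantum experiments.*

*Proof.* Draw the $\theta_{t,\nu}$ independently and uniformly from $\Lambda$. Without experiments the success probability is $1/K$. Suppose then that an algorithm uses $n\ge1$ experiments, with $n$ at most the displayed minimum. This implies $R\ge100$.

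Split the circuit into $h$ segments with at most $m=\lceil n/h\rceil$ experiments each. We have $m\le\min\{n,R/50\}$, and therefore
$$20\sqrt{m(m+b)}\le R,\qquad20\sqrt{n(n+h^2b)}\le hR. \tag{4}$$

Purify the input by giving each block a register $\mathbb C^\Lambda$ in uniform superposition. This register has a *position basis*, indexed by $\Lambda$, and a *character basis*. It starts in the trivial character, and the circuit is controlled by its position. Call a block *heavy* if its character has length greater than $R$.

Let $\Psi_t$ be the joint state after $t$ segments. Let $G_t(\rho)$ project onto the states in which block $(t,\nu_t)$ has a character of length at most $\rho$. This projector is well defined, because $\nu_t$ depends only on the positions in layers before $t$. We will bound
$$\delta_t=\|(I-G_t(R))\Psi_{t-1}\|,$$
starting from $\delta_1=0$.

*Step 1: one segment moves the current block by at most $R$.* Fix the positions in the layers before $t$, which determines $\nu_t$. Then fix the positions of all remaining blocks except $(t,\nu_t)$. Segment $t$ and the projectors $G_t(\rho)$ preserve each of the resulting subspaces.

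By Lemma 4.1 and (4), the segment acts on such a subspace, up to error $e^{-3b}$, as multiplication by a combination of characters of length at most $R$. Hence
$$\|(I-G_t(2R))\Psi_t\|\le\delta_t+e^{-3b}. \tag{5}$$

*Step 2: few blocks of the next layer are heavy.* Let $t<h$, and fix a set of $h^2$ blocks in layer $t+1$. Apply Lemma 4.1 to the first $t$ segments and to the $h^2b$ angles of these blocks, for each value of the other angles. By (4), every frequency of the approximation has norm at most $hR$. Its restriction to at least one of the $h^2$ blocks then has norm at most $R$. Thus the probability in $\Psi_t$ that all these blocks are heavy is at most $e^{-6h^2b}$.

Let $S$ project onto the states with fewer than $h^2$ heavy blocks in layer $t+1$. The events above are all diagonal in the character basis, so a union bound gives
$$\|(I-S)\Psi_t\|^2\le K^{h^2}e^{-6h^2b}\le e^{-4b}. \tag{6}$$

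*Step 3: the pointer misses the heavy blocks.* The projectors $S$ and $G_t(2R)$ act on different layers and commute. By (5) and (6), the vector $\Psi'=S\,G_t(2R)\Psi_t$ is within $\delta_t+2e^{-2b}$ of $\Psi_t$.

Decompose $\Psi'$ according to the positions in layers before $t$ and the characters in layer $t+1$. This orthogonal decomposition is preserved by $S$, $G_t(2R)$ and $G_{t+1}(R)$. In each component, $\nu_t$ is fixed, and so is a set of fewer than $h^2$ heavy blocks in layer $t+1$.

View such a component as a function of $\theta_{t,\nu_t}$ with values in the remaining registers. It involves only characters of length at most $2R$. By Lemma 4.3, the pointer $\nu_{t+1}$ is uniform, so it selects a heavy block with probability at most $h^2/K$. Therefore $\|(I-G_{t+1}(R))\Psi'\|\le h/\sqrt K$, and
$$\delta_{t+1}\le\delta_t+2e^{-2b}+h/\sqrt K. \tag{7}$$

*Step 4: the output.* Decompose $G_h(2R)\Psi_h$ according to the positions in layers before $h$ and the value of the output register. Lemma 4.3 again makes $\nu_{h+1}$ uniform in each component. By (5) and (7), the square root of the success probability is at most
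$$\delta_h+e^{-3b}+K^{-1/2}\le2he^{-2b}+h^2/\sqrt K\le1/2,$$
since $K\ge16h^4$ and $b\ge20\log(2h)$. The algorithm thus succeeds with probability at most $1/4$. ∎

**Theorem 4.5** (Lower bound for a known rule). *There is $\varepsilon_0>0$ such that, for all $r,d\ge1$ and $\varepsilon\le\varepsilon_0$, some rule of length $r$ in dimension $d$ has the following property. Every algorithm that outputs an $\varepsilon$-trajectory with probability $2/3$ uses*
$$\Omega\left(\min\left\{\frac{rd}{\varepsilon\sqrt{d+\log r}},\ \frac1{\varepsilon^2}\right\}\right)$$
*quantum experiments. The points of the sample space have $O(r^5(d+\log r))$ bits.*

*Proof.* Set
$$b=\max\{\lfloor d/2\rfloor,\lceil20\log(2r)\rceil\},\qquad\ell=\lceil2b/d\rceil\le5b/d,\qquad h=\lfloor r/\ell\rfloor .$$
If $h=0$, then $\ell\ge2$, so $b=\lceil20\log(2r)\rceil$ and $rd<5b$. In this case $r$ and $d$ are bounded by constants. The required bound $\Omega(1/\varepsilon)$ follows from the proof of Theorem 3.5 with $r=d=1$ and $N=3$, where the variable is fixed up to sign.

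Assume now that $h\ge1$, and let $Q$ be the largest even integer not exceeding $1/(14\varepsilon)$. The rule spends $\ell$ rounds on each layer of the chain of means problem. It asks for the $2b$ coordinates of the current block in groups of at most $d$, scaled by $d^{-1/2}$. It rescales the answers into an estimate of the block's mean, finds a nearest vector $\mu(\theta)$ with $\theta\in\Lambda$, and follows the pointer of $\theta$. Unused coordinates and rounds are set to zero.

Along an $\varepsilon$-trajectory, each of these estimates has error at most
$$\varepsilon\sqrt{\ell d/b}\le\sqrt5\,\varepsilon<1/(6Q).$$
By Lemma 4.3, every pointer is decoded correctly, so the trajectory determines $\nu_{h+1}$. Proposition 4.4 gives the result, because $Q=\Theta(1/\varepsilon)$, $h\sqrt b\ge rd/(10\sqrt b)$ and $b=O(d+\log r)$. A sample consists of $hKb=O(r^5b)$ digits. ∎

## 5 Application to gradient descent

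Let $f(x,\omega)$ be a known loss, and let $F(x)=\mathbb E[f(x,\omega)]$. An *$\varepsilon$-inexact gradient descent run* with step size $\eta$ is a sequence satisfying
$$x_{i+1}=x_i-\eta g_i,\qquad\|g_i-\nabla F(x_i)\|\le\varepsilon .$$
If $f$ is differentiable and $1$-Lipschitz in $x$, each gradient is the mean of a bounded variable. Thus $r$ steps can be performed with $O(r\sqrt d\,\log(2r)/\varepsilon)$ experiments.

**Corollary 5.1** (Gradient descent). *Let $d\ge63\log(2r)$, and let $\varepsilon$ be below an absolute constant. There are a loss $f$ on $\mathbb R^d$ that is infinitely differentiable and $1$-Lipschitz in $x$, a starting point $x_0$, and a constant step size with the following property. Outputting the last point $x_r$ of any $\varepsilon$-inexact run, with probability $2/3$, requires $\Omega(\min\{r\sqrt d/\varepsilon,1/\varepsilon^2\})$ quantum experiments.*

*Proof.* Use the chain of means problem with $h=\lceil r/2\rceil$, $b=\lfloor(d-1)/3\rfloor$, and a value of $Q$ chosen below. Let $X_{t,\nu}$ be block $(t,\nu)$ scaled by $b^{-1/2}$. Write $x=(\tau,u,y)\in\mathbb R\times\mathbb R^{d-1-2b}\times\mathbb R^{2b}$. By a volume argument, the unit ball of the middle factor contains $K$ points $c_\nu$ at pairwise distance at least $1/2$.

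For each stage $i=0,\dots,2h$, define labeled *checkpoints*:

- for even $i$, the points $(i,c_\nu,0)$, with label $\nu$;
- for odd $i$, the points $(i,0,\mu(\theta))$ with $\theta\in\Lambda$, with label $\operatorname{ptr}(\theta)$.

Put $\delta=1/(12Q)$. Checkpoints with different labels are at distance at least $4\delta$. Within distance $\delta$ of a checkpoint of stage $i<2h$ and label $\nu$, set
$$f_0(x,\omega)=\tfrac12\big((\tau-i-1)^2+\|u\|^2+\|y\|^2\big)-\begin{cases}\langle y,X_{i/2+1,\nu}(\omega)\rangle,&i\text{ even},\\ \langle u,c_\nu\rangle,&i\text{ odd}.\end{cases}$$

This function is $C$-Lipschitz on its domain for an absolute constant $C$. For two points with the same stage and label, this follows from the formula. Points with the same stage and different labels are at least $2\delta$ apart, while the label-dependent term has absolute value at most $\delta$. Points of different stages are at least $1/2$ apart, and $f_0$ is bounded by a constant.

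Extend each $f_0(\cdot,\omega)$ to a $C$-Lipschitz function on $\mathbb R^d$. Convolve it with a smooth symmetric probability density supported in a ball of radius $\delta/2$. Within $\delta/4$ of a checkpoint the gradient is unchanged, since it was affine on a larger ball. Divide by $C$ to obtain $f$, and set $\eta=C$ and $x_0=(0,c_0,0)$.

An exact step from within $\delta/4$ of a checkpoint of stage $i$ and label $\nu$ lands on $(i+1,0,\mathbb E[X_{i/2+1,\nu}])$ if $i$ is even, and on $(i+1,c_\nu,0)$ if $i$ is odd. Let $Q$ be the largest even integer not exceeding $1/(48C\varepsilon)$. An inexact step then misses its target by at most $C\varepsilon\le\delta/4$.

By induction, $x_{2t-1}$ and $x_{2t}$ lie within $\delta/4$ of checkpoints with label $\nu_{t+1}$. Since $r\in\{2h-1,2h\}$, the point $x_r$ determines $\nu_{h+1}$. Proposition 4.4 completes the proof. ∎

## 6 Discussion

For hidden sequences, our bounds match up to constant factors. For known rules, they match up to logarithmic factors in $r$ when $r\sqrt d\le1/\varepsilon$. We do not claim that Theorem 4.5 is tight beyond that range, where the problem meets classical adaptive data analysis. It is also open whether the term $\sqrt N/\varepsilon$ is optimal for known rules on small sample spaces.

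Corollary 5.1 concerns following gradient descent on a nonconvex loss whose curvature grows as $\varepsilon$ decreases. It does not bound the cost of finding a minimizer by other means. A stable iteration has a more predictable future, so some of the $\sqrt r$ saving may be recoverable there. It would be interesting to determine how the cost depends on the rate at which nearby trajectories separate.
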